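# Tight Communication Rounds for Non-Smooth Federated Learning When Only the Joint Loss Is Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple local steps reduce the communication rounds of non-smooth convex federated learning from $\mathcal O(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1})$, provided that every client's loss is convex. We determine what remains of this gain when only the joint loss is convex and the client losses are weakly convex. The answer is $\Theta(\epsilon^{-5/4})$ rounds. We give a randomized algorithm that attains this rate with $\tilde{\mathcal O}(\epsilon^{-2})$ stochastic subgradient calls per client. We also prove that, with $\Omega(\epsilon^{-1/2})$ clients in high dimension, no algorithm does better, even with arbitrarily many local steps and unrestricted messages. The round bounds match up to universal constants in all parameters.

## 1 Introduction

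In federated learning (FL), $n$ clients minimize a joint loss $f=\frac1n\sum_i f_i$ by alternating local training and aggregation. Taking multiple local steps (MLS) between aggregations is the usual way to save communication. Palenzuela et al. (2025) showed that this works for non-smooth losses with no similarity assumption on the clients. Their algorithm, FedMLS, reaches accuracy $\epsilon$ in $\mathcal O(\epsilon^{-1})$ rounds, whereas the subgradient method needs $\Theta(\epsilon^{-2})$.

One restriction on how the loss is divided remains. FedMLS works with the lifted objective $\frac1n\sum_i f_i(x^i)$, so it needs every $f_i$ to be convex. The learning problem itself is convex as soon as $f$ is. For smooth losses this distinction does not affect the worst-case number of rounds, because accelerated gradient descent uses only $\nabla f$. For non-smooth losses the speedup comes from solving problems that involve a single $f_i$, so the distinction may matter.

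It arises already for support vector machines. With positive and unlabeled data, the population hinge risk can be written as

$$\pi\,\mathbb E_{+}\big[\ell(a^\top x)-\ell(-a^\top x)\big]+\mathbb E_{\rm u}\big[\ell(-a^\top x)\big],$$

where $\ell$ is the hinge loss and $\pi$ is the class prior (du Plessis et al., 2015). The sum is convex, but a client that holds the positive data has a difference of convex functions. Its loss is weakly convex whenever the subtracted expectation is smooth.

This leads to our question:

<p align="center"><i>How many rounds can local steps save when the joint loss is convex but the client losses are not?</i></p>

Let the client losses be $G$-Lipschitz and $\rho$-weakly convex, let the domain have radius $R$, and put

$$\Lambda=\frac{GR}{\epsilon},\qquad \kappa=1+\frac{\rho R^2}{\epsilon}.$$

We prove that the dimension-free round complexity is

$$\Theta\big(\Lambda\cdot\min\{\kappa^{1/4},\Lambda\}\big).$$

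The upper bound holds for every $n$. The lower bound matches it when $n\ge\min\{\sqrt\kappa,\Lambda^2\}$. With this many clients there are three regimes:

- The $\mathcal O(\Lambda)$ rate of convex clients survives if and only if $\rho R^2=\mathcal O(\epsilon)$.
- For fixed $G,R,\rho>0$, the complexity is $\Theta(\epsilon^{-5/4})$. Local steps still give a polynomial saving, but a smaller one.
- Once $\rho R^2\ge\epsilon\Lambda^4$, local steps save at most a constant factor.

Section 2 discusses earlier work. Section 3 develops the algorithm and its guarantee, and Section 4 proves the lower bound. We close with limitations and open questions.

## 2 Related Works

**MLS with convex clients.** FedMLS applies the projection-efficient method of Thekumparampil et al. (2020) to the consensus constraint. The same orders, $\mathcal O(\epsilon^{-1})$ rounds and $\mathcal O(\epsilon^{-2})$ local steps, were obtained in networks by Lan et al. (2020) and Scaman et al. (2018). Arjevani and Shamir (2015) proved an $\Omega(\Lambda)$ round bound for algorithms obeying a span condition, and Woodworth et al. (2018) proved one for randomized algorithms with proximal oracles. Recent adaptive methods also assume convex clients in the non-smooth case (Wang et al., 2026).

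**Convex sums of non-convex losses.** For smooth finite sums, dropping the convexity of the summands changes a factor $n^{1/2}$ in the gradient complexity to $n^{3/4}$ (Shalev-Shwartz, 2016; Allen-Zhu, 2018; Zhou and Gu, 2019). Distributed problems in which convexity or strong convexity is assumed only of the average are studied by Gade and Vaidya (2016), Yarmoshik and Klimenko (2026), and Dai and Yan (2026), all for smooth losses.

For non-smooth losses, randomized smoothing needs only $f$ to be convex, but its number of rounds grows with the dimension $d$ (Scaman et al., 2018; Bubeck et al., 2019). To our knowledge, the best dimension-free bounds stated for our setting are $\mathcal O(\Lambda^2)$ and $\Omega(\Lambda)$.

**Techniques we build on.** Asi et al. (2021) combined acceleration with multilevel estimates of proximal points, using the randomization of Blanchet and Glynn (2015) and Rhee and Glynn (2015). Our outer loop follows their scheme. We apply it to a federated inner solver and choose the level distribution to control rounds and local steps simultaneously.

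Our lower bound uses the maximum with offsets of Nemirovski (1994), chains in the spirit of Arjevani and Shamir (2015), and the random rotation argument of Woodworth and Srebro (2016). Its new ingredient is a family of concave terms that stop individual clients from running ahead while leaving the average convex.

| Result | Client losses | Rounds | Local steps per client |
|---|---|---|---|
| Lan et al.; Scaman et al.; FedMLS | convex | $\mathcal O(\Lambda)$ | $\mathcal O(\Lambda^2)$ |
| Subgradient method | weakly convex | $\mathcal O(\Lambda^2)$ | $\mathcal O(\Lambda^2)$ |
| Randomized smoothing | weakly convex | $\mathcal O(d^{1/4}\Lambda)$ | $\mathcal O(\Lambda^2+d^{1/4}\Lambda)$ |
| **Theorem 3.4** | weakly convex | $\mathcal O(\Lambda\min\{\kappa^{1/4},\Lambda\})$ | $\mathcal O(\Lambda^2\log^2(2\kappa))$ |
| Arjevani and Shamir | convex | $\Omega(\Lambda)$ | unrestricted |
| **Theorem 4.1** | weakly convex | $\Omega(\Lambda\min\{\kappa^{1/4},\Lambda,\sqrt n\})$ | unrestricted |

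*Table 1: Bounds for a non-smooth convex joint loss with exact subgradients. Factors of $n$ in the FedMLS bound are omitted.*

## 3 The FedRLP Algorithm

We consider

$$\min_{x\in\mathcal X}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \mathcal X=\{x\in\mathbb R^d:\|x\|\le R\},$$

with minimizer $x^\star$ and value $f^\star$. We assume $\Lambda\ge1$.

**Assumption A.** Each $f_i:\mathbb R^d\to\mathbb R$ is $G$-Lipschitz, each $f_i+\frac\rho2\|\cdot\|^2$ is convex, and $f$ is convex.

We write $\partial f_i(x)=\partial(f_i+\frac\rho2\|\cdot\|^2)(x)-\rho x$. Its elements have norm at most $G$. A local step queries an oracle at a point $x\in\mathcal X$. Conditionally on the past, the answer has mean in $\partial f_i(x)$ and variance at most $\sigma^2$. Put $\nu=\lceil4+\sigma^2/G^2\rceil$. In each round of our algorithm, every client uploads one vector and receives the average.

Adding a quadratic term makes all the clients convex, so MLS can compute proximal points of $f$. Computing each of them accurately would be too expensive. We therefore compute most of them coarsely and remove the bias at random. We call the result Federated Learning with Random-Level Proximal Steps (FedRLP).

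### 3.1 Local Steps for Convex Subproblems

We need a solver for convex clients with constants independent of $n$. The following one is an ADMM variant of communication sliding (Lan et al., 2020), and we include its short analysis.

Let $\mathcal B$ be a compact convex set. Let $\varphi_1,\dots,\varphi_n$ be convex, with subgradients of norm at most $2G$ on $\mathcal B$ and stochastic oracles of variance at most $\sigma^2$. Write $\varphi=\frac1n\sum_i\varphi_i$. Given $w\in\mathcal B$, $D>0$ and an integer $M\ge1$, set

$$T=\nu M,\qquad \tau=\frac{2G}{D},\qquad \eta=\frac{D}{2G\nu M}.$$

The procedure $\mathrm{Local}(w,D,M)$ starts from $a_0=u^i=w$ and $c^i_1=0$. Round $m=1,\dots,M$ has two phases.

1. Client $i$ repeats the following update $T$ times, each time with a fresh stochastic subgradient $g$ of $\varphi_i$ at its current $u^i$:
$$u^i\leftarrow\arg\min_{u\in\mathcal B}\ \langle g+c^i_m,u\rangle+\frac\tau2\|u-a_{m-1}\|^2+\frac1{2\eta}\|u-u^i\|^2 .$$
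It uploads the mean $a^i_m$ of these $T$ new iterates.
2. The server returns $a_m=\frac1n\sum_i a^i_m$, and client $i$ sets $c^i_{m+1}=c^i_m+\tau(a^i_m-a_m)$.

The output is $\hat a=\frac1M\sum_{m=1}^M a_m$.

**Lemma 3.1.** *If $p\in\mathcal B$ is fixed and $\mathbb E\|w-p\|^2\le D^2$, then $\mathbb E\varphi(\hat a)-\varphi(p)\le4GD/M$.*

*Proof.* Consider a local step from $u$ to $u^+$ in round $m$. Optimality of $u^+$ gives

$$\langle g+c^i_m+\tau(u^+-a_{m-1}),u^+-p\rangle\le\frac{\|u-p\|^2-\|u^+-p\|^2-\|u^+-u\|^2}{2\eta}.$$

Convexity, Lipschitz continuity and unbiasedness give

$$\mathbb E[\varphi_i(u^+)-\varphi_i(p)]\le\mathbb E\big[\langle g,u^+-p\rangle+(2G+\|g\|)\|u^+-u\|\big].$$

Define the convex function

$$Q^i_m(u)=\varphi_i(u)-\varphi_i(p)+\langle c^i_m+\tau(u-a_{m-1}),u-p\rangle .$$

Since $\mathbb E(2G+\|g\|)^2\le16G^2+2\sigma^2\le4G^2\nu$, the two inequalities and Young's inequality imply

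$$\mathbb EQ^i_m(u^+)\le\frac{\mathbb E\|u-p\|^2-\mathbb E\|u^+-p\|^2}{2\eta}+2\eta G^2\nu .$$

Sum over all $MT$ steps and apply Jensen's inequality within each round. This gives

$$\frac1M\sum_m\mathbb EQ^i_m(a^i_m)\le\frac{D^2}{2\eta MT}+2\eta G^2\nu=\frac{2GD}{M}.\tag{1}$$

We have $\sum_ic^i_m=0$ and $c^i_m+\tau(a^i_m-a_{m-1})=c^i_{m+1}+\tau(a_m-a_{m-1})$. Hence the inner product in $Q^i_m(a^i_m)$, averaged over $i$, equals

$$\frac1{\tau n}\sum_i\langle c^i_{m+1},c^i_{m+1}-c^i_m\rangle+\tau\langle a_m-a_{m-1},a_m-p\rangle .$$

This is at least

$$\frac1{2\tau n}\sum_i\big(\|c^i_{m+1}\|^2-\|c^i_m\|^2\big)+\frac\tau2\big(\|a_m-p\|^2-\|a_{m-1}-p\|^2\big).$$

Let $\hat a^i=\frac1M\sum_ma^i_m$, so that $c^i_{M+1}=\tau M(\hat a^i-\hat a)$. Telescoping in (1) yields

$$\frac1n\sum_i\mathbb E\Big[\varphi_i(\hat a^i)+\frac{\tau M}2\|\hat a^i-\hat a\|^2\Big]-\varphi(p)\le\frac{2GD}M+\frac{\tau D^2}{2M}=\frac{3GD}M .$$

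Because $\varphi_i$ is $2G$-Lipschitz on $\mathcal B$, each bracket is at least $\varphi_i(\hat a)-2G^2/(\tau M)=\varphi_i(\hat a)-GD/M$. ∎

### 3.2 Proximal Points with Small Bias

Fix $\beta>\rho$ and define the Moreau envelope

$$F(y)=\min_{x\in\mathcal X}\ f(x)+\frac\beta2\|x-y\|^2,$$

with minimizer $p(y)$. Since $f$ is convex, $F$ is convex and has the $\beta$-Lipschitz gradient $\nabla F(y)=\beta(y-p(y))$. Also $F(x^\star)=f^\star$.

Given $y\in\mathcal X$, take

$$\varphi_i=f_i+\frac\beta2\|\cdot-y\|^2,\qquad\mathcal B=\mathcal X\cap\{x:\|x-y\|\le G/\beta\}.$$

These satisfy the requirements of Section 3.1. We restart the solver with doubling budgets, as in Hazan and Kale (2014):

$$p_0=y,\qquad p_s=\mathrm{Local}\big(p_{s-1},\,2^{1-s}G/\beta,\,2^{s+4}\big)\quad(s\ge1).\tag{2}$$

**Lemma 3.2.** *Computing $p_0,\dots,p_s$ takes at most $2^{s+5}$ rounds and $\nu4^{s+5}$ local steps per client. Moreover,*

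$$\frac\beta2\,\mathbb E\|p_s-p(y)\|^2\le\mathbb E\varphi(p_s)-F(y)\le\frac{4^{-s}G^2}{2\beta}.$$

*Proof.* The costs are geometric sums. The first inequality holds because $\varphi$ is $\beta$-strongly convex and $p(y)$ minimizes it over $\mathcal X$.

Put $r=\|y-p(y)\|$. Then

$$\frac\beta2r^2\le\varphi(y)-F(y)\le Gr-\frac\beta2r^2\le\frac{G^2}{2\beta}.$$

This proves the case $s=0$ and shows that $p(y)\in\mathcal B$. If the claim holds for $s-1$, Lemma 3.1 bounds the error at stage $s$ by $4G\cdot2^{1-s}(G/\beta)/2^{s+4}=4^{-s}G^2/(2\beta)$. ∎

Fix integers $b,S\ge0$. Independently of the oracle, draw a level $J\in\{0,\dots,S\}$ with

$$\mathbb P(J=j)=q_j:=\min\{3^{-j},\,S4^{-j}\}\qquad(1\le j\le S).\tag{3}$$

These probabilities sum to at most $1/2$, and $J=0$ receives the remaining mass. Run (2) up to stage $b+J$ and set

$$\hat g=\beta(y-p_b)-\mathbf 1_{\{J\ge1\}}\,\frac{\beta\,(p_{b+J}-p_{b+J-1})}{q_J}.\tag{4}$$

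**Lemma 3.3.** *The estimator satisfies*

$$\|\mathbb E\hat g-\nabla F(y)\|\le2^{-b-S}G,\qquad\mathbb E\|\hat g-\nabla F(y)\|^2\le74\cdot4^{-b}G^2 .$$

*Its expected cost is at most $3\cdot2^{b+5}$ rounds and $(1+S^2)\nu4^{b+5}$ local steps per client.*

*Proof.* Telescoping gives $\mathbb E\hat g=\beta(y-\mathbb Ep_{b+S})$, so Lemma 3.2 bounds the bias. The same lemma gives $\beta^2\mathbb E\|p_{b+j}-p_{b+j-1}\|^2\le9\cdot4^{-b-j}G^2$. Furthermore,

$$\sum_{j=1}^S\frac{4^{-j}}{q_j}\le\sum_{j=1}^S\Big[\Big(\frac34\Big)^j+\frac1S\Big]\le4 .$$

The mean squared error is therefore at most $(2+2\cdot9\cdot4)4^{-b}G^2$. The cost bounds follow from $\mathbb E2^J\le3$ and $\mathbb E4^J\le1+S^2$. ∎

Thus we obtain the bias of stage $b+S$ for a constant multiple of the expected rounds of stage $b$.

### 3.3 Federated Learning with Random-Level Proximal Steps

We feed these estimates to the accelerated stochastic gradient method of Lan (2012). Every client can reconstruct the iterates below from the broadcast averages and the levels.

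> **Algorithm 1 (FedRLP)**, for $\kappa^{1/4}\le\Lambda$
>
> **Parameters:** $\beta=\kappa\epsilon/R^2$, $\ K=\lceil\sqrt\kappa\rceil$, $\ b=\lceil\log_2(\Lambda\kappa^{-1/4})\rceil$, $\ S=\lceil\log_2\kappa^{1/4}\rceil$, $\ \gamma_k=\frac2{k+1}$.
>
> 1. Draw independent levels $J_1,\dots,J_K$ from (3), and set $x_0=z_0=0$.
> 2. For $k=1,\dots,K$:
>    - set $y_k=(1-\gamma_k)x_{k-1}+\gamma_kz_{k-1}$;
>    - compute $\hat g_k$ from (4) at $y=y_k$ with level $J_k$;
>    - set $z_k=\mathrm{proj}_{\mathcal X}\big(z_{k-1}-\frac k{4\beta}\hat g_k\big)$;
>    - set $x_k=(1-\gamma_k)x_{k-1}+\gamma_kz_k$.
> 3. Run (2) at $y=x_K$ and return $\hat x=p_{b+S}$.

**Theorem 3.4.** *Under Assumption A, for all $n$ and $d$, there is a randomized algorithm with $\mathbb Ef(\hat x)-f^\star\le\epsilon$ that always uses at most*

$$\mathcal O\big(\Lambda\min\{\kappa^{1/4},\Lambda\}\big)\ \text{rounds}\quad\text{and}\quad\mathcal O\big((1+\sigma^2/G^2)\,\Lambda^2\log^2(2\kappa)\big)\ \text{local steps per client}.$$

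*Proof.* It suffices to obtain error $\mathcal O(\epsilon)$, since dividing $\epsilon$ by a constant changes the bounds by constant factors.

Suppose first that $\kappa^{1/4}>\Lambda$. An average $\bar g$ of client subgradients at $x$ satisfies

$$f(x')\ge f(x)+\langle\bar g,x'-x\rangle-\frac\rho2\|x'-x\|^2\quad\text{for all }x'.$$

As $f$ is convex, this implies $\bar g\in\partial f(x)$. With $\nu$ samples per client per round, the projected stochastic subgradient method therefore reaches error $\epsilon$ in $\mathcal O(\Lambda^2)$ rounds.

Now suppose that $\kappa^{1/4}\le\Lambda$, and run Algorithm 1. Note that $\beta=\rho+\epsilon/R^2>\rho$. Write

$$\xi_k=\hat g_k-\nabla F(y_k),\qquad d_k=z_k-z_{k-1},\qquad A_k=\frac{k(k+1)}2 .$$

Since $x_k-y_k=\gamma_kd_k$, smoothness and convexity of $F$ give

$$F(x_k)\le(1-\gamma_k)F(x_{k-1})+\gamma_k\big[f^\star+\langle\nabla F(y_k),z_k-x^\star\rangle\big]+\frac{\beta\gamma_k^2}2\|d_k\|^2 .$$

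The projection step gives

$$k\langle\hat g_k,z_k-x^\star\rangle\le2\beta\big(\|z_{k-1}-x^\star\|^2-\|z_k-x^\star\|^2-\|d_k\|^2\big).$$

Set $\Phi_k=A_k(F(x_k)-f^\star)+2\beta\|z_k-x^\star\|^2$. Using $A_k\gamma_k=k$, $A_k(1-\gamma_k)=A_{k-1}$ and $A_k\gamma_k^2\le2$, we obtain

$$\Phi_k-\Phi_{k-1}\le-\beta\|d_k\|^2-k\langle\xi_k,z_k-x^\star\rangle\le\frac{k^2\|\xi_k\|^2}{4\beta}-k\langle\xi_k,z_{k-1}-x^\star\rangle .$$

By Lemma 3.3, conditionally on the past, $\xi_k$ has mean of norm at most $\epsilon/R$ and second moment at most $74\epsilon^2\sqrt\kappa/R^2$. Summing over $k$ and dividing by $A_K$ gives

$$\mathbb EF(x_K)-f^\star\le\frac{4\beta R^2}{K^2}+\frac K{4\beta}\cdot\frac{74\epsilon^2\sqrt\kappa}{R^2}+2\epsilon\le43\epsilon .$$

Lemma 3.2 applied to the final step gives $\mathbb Ef(\hat x)\le\mathbb EF(x_K)+\epsilon$.

The expected number of rounds is $\mathcal O(K2^b+2^{b+S})=\mathcal O(\Lambda\kappa^{1/4})$. The expected number of local steps is

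$$\mathcal O\big(\nu K4^b(1+S^2)+\nu4^{b+S}\big)=\mathcal O\big(\nu\Lambda^2\log^2(2\kappa)\big).$$

Both costs depend only on $J_1,\dots,J_K$. By Markov's inequality, with probability at least $1/2$ both are at most four times their means. Draw the levels conditionally on this event. The error is nonnegative, so its expectation at most doubles. ∎

**Remark 3.5.** Running every proximal computation to stage $b+S$ removes the random levels but costs $\mathcal O(\Lambda\sqrt\kappa)$ rounds. Randomization is what lowers the exponent from $3/2$ to $5/4$. For $\sigma=\mathcal O(G)$, the number of local steps is optimal up to the logarithmic factor: $\Omega(\Lambda^2)$ sequential queries are needed even when all clients hold the same loss (Woodworth et al., 2018, Theorem 1).

## 4 A Matching Lower Bound

We now give the algorithm much more freedom. In each of $N$ rounds, each client makes up to $T$ adaptive queries in $\mathcal X$. The oracle returns $f_i(x)$ and the minimum-norm element of $\partial f_i(x)$, without noise. A query may be any measurable function of a shared random seed, all answers to all clients in earlier rounds, and the client's own answers in the current round. The output $\hat x\in\mathcal X$ may depend on the seed and all answers.

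**Theorem 4.1.** *There is a universal constant $c>0$ with the following property. Let $n\ge2$, $\rho\ge0$, $\Lambda\ge120$ and $T\ge1$, and let*

$$N\le c\,\Lambda\min\{\kappa^{1/4},\Lambda,\sqrt n\}.$$

*If $d$ exceeds a fixed polynomial in $n,T,\Lambda$, then for every randomized $N$-round algorithm there are losses satisfying Assumption A on which $\mathbb Ef(\hat x)-f^\star>\epsilon$.*

The instance consists of $K$ chains, each of which takes $M$ rounds to discover. We combine them by a maximum, so the Lipschitz constant does not grow with $K$. By itself this fails, because a client can lower its own copy of a chain and expose the next one. We prevent this by placing a concave *floor* under each chain. At any point, at most one client can rest on a given floor. A convex correction of weight $1/n$ then makes the average convex.

Notation in this section is independent of the algorithm's iterates and parameters.

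### 4.1 The Hard Instance

Fix integers $K,M\ge1$ with $2K\le n$, and put

$$\delta=\frac1{48MK^{3/2}},\qquad\omega=\frac\delta{5\sqrt M},\qquad\Delta=6K\delta=\frac1{8M\sqrt K}.$$

A point $v\in\mathbb R^D$, where $D=K(M+2+nM)$, consists of $K$ blocks. Block $k$ has the following coordinates:

- shared coordinates $s_{k,0},\dots,s_{k,M}$;
- private coordinates $w^i_{k,1},\dots,w^i_{k,M}$ for each client $i$;
- a terminal coordinate $z_k$.

With the conventions $w^i_{k,0}=w^i_{k,M+1}=0$ and $s_{k,M+1}=z_k/\sqrt M$, define

$$\ell^i_{k,j}=(s_{k,j-1}+w^i_{k,j-1})-(s_{k,j}-w^i_{k,j})\quad(1\le j\le M+1),\qquad W^i_k=\sum_{j=1}^M\max\{-w^i_{k,j},\omega\}.$$

Client $i$'s copy of chain $k$ is the convex function

$$H^i_k=\frac1{\sqrt M}\Big(-s_{k,0}+\sum_{j=1}^{M+1}\max\{\ell^i_{k,j},\omega\}+2\max_{l\ne i}W^l_k\Big).$$

The links telescope:

$$\sum_{j=1}^{M+1}\ell^i_{k,j}=s_{k,0}-\frac{z_k}{\sqrt M}+2\sum_{j=1}^Mw^i_{k,j}.$$

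Since $\sum_jw^i_{k,j}\ge-W^i_k$, it follows that

$$H^i_k\ge-\frac{z_k}M+\frac2{\sqrt M}\Big(\max_{l\ne i}W^l_k-W^i_k\Big).\tag{5}$$

The floors are built from

$$\psi(a)=\begin{cases}2\delta,&a\le\delta,\\2\delta+(a-\delta)^2/(2\delta),&\delta\le a\le2\delta,\\a+\delta/2,&a\ge2\delta.\end{cases}$$

This function is convex and $1$-Lipschitz, and $\psi'$ is $1/\delta$-Lipschitz. It satisfies $\psi(a)>a$ everywhere and $\psi(a)\le a+2\delta$ for $a\ge0$.

For $K\ge2$, define

$$h_i(v)=\max_{1\le k\le K}\Big\{\max\big\{H^i_k,\,-\psi(z_k/M)\big\}-4k\delta\Big\}+\frac1n\sum_{k=1}^K\psi(z_k/M).\tag{6}$$

For $K=1$, define $h_i=H^i_1$. In both cases let $h=\frac1n\sum_ih_i$.

**Lemma 4.2.** *Each $h_i$ is $7$-Lipschitz and $48K^{3/2}/M$-weakly convex, and it is convex if $K=1$. The average $h$ is convex.*

*Proof.* For fixed $i$ and $k$, the gradients of the links $\ell^i_{k,j}$ are pairwise orthogonal and have norm at most $2$. Indeed, consecutive links overlap only in $s_{k,j}$ and $w^i_{k,j}$, which contribute $-1$ and $+1$ to their inner product. Each $W^l_k$ is $\sqrt M$-Lipschitz. Thus $H^i_k$ has Lipschitz constant at most

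$$\frac{1+2\sqrt{M+1}+2\sqrt M}{\sqrt M}<6 .$$

This settles $K=1$. For $K\ge2$, the floors and the last sum in (6) are $1$-Lipschitz, so $h_i$ is $7$-Lipschitz. Each floor is weakly convex with modulus $1/(\delta M^2)=48K^{3/2}/M$. Taking maxima and adding a convex function preserve this modulus.

It remains to prove that $h$ is convex. The maximum in (6) is over the chain pieces $H^i_k-4k\delta$ and the floor pieces $-\psi(z_k/M)-4k\delta$. Call a choice of one piece per client *admissible* if no floor is chosen by two clients.

Fix $v$ and choose a maximizing piece for each client. If client $i$ chooses floor $k$, then

$$H^i_k\le-\psi(z_k/M)<-z_k/M .$$

By (5), $W^i_k>W^l_k$ for all $l\ne i$. This can hold for only one client, so the choice is admissible. Consequently, at every $v$,

$$nh(v)=\max_{\text{admissible choices}}\Big\{\sum_{i=1}^n(\text{piece chosen for }i)(v)+\sum_{k=1}^K\psi(z_k/M)\Big\}.$$

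In each expression inside this maximum, every term $-\psi(z_k/M)$ occurs at most once and cancels against the last sum. All remaining terms are convex. Hence $h$ is a maximum of convex functions. ∎

**Lemma 4.3.** *We have $\min_{\|v\|\le1}h(v)\le-2\Delta$. If $|z_K|\le\omega$, then $h(v)\ge-\Delta$.*

*Proof.* Let $a=1/(2\sqrt K)$, so that $a/M=4\Delta$. Set every $z_k=a$, every $s_{k,j}=a/\sqrt M$, and every private coordinate to zero. Then $\|v\|^2\le3Ka^2<1$ and all links vanish. Therefore

$$H^i_k=-4\Delta+\frac{(3M+1)\omega}{\sqrt M}\le-4\Delta+\delta .$$

This proves the first claim for $K=1$. For $K\ge2$, the maximum in (6) is at most $-4\Delta-3\delta$. The last sum is at most $(K/n)(4\Delta+2\delta)\le2\Delta+\delta$. The first claim follows.

Now let $|z_K|\le\omega$. If $K\ge2$, the last floor gives $h_i\ge-2\delta-4K\delta\ge-\Delta$. If $K=1$, average (5) over $i$. Comparing each client with its cyclic successor shows that $\sum_i(\max_{l\ne i}W^l_1-W^i_1)\ge0$. Thus $h\ge-z_1/M\ge-\Delta$. ∎

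### 4.2 One Link per Round

Write a round index $t\le KM$ as $t=(k-1)M+j$ with $1\le j\le M$. Let $e(\cdot)$ denote the unit vector of a coordinate. Define $E_{i,t}$ as the span of:

- all coordinate vectors in blocks $1,\dots,k-1$;
- $e(s_{k,0})$, together with $e(s_{k,m})$ and $e(w^l_{k,m})$ for all $1\le m<j$ and all $l$;
- the single vector $e(s_{k,j})-e(w^i_{k,j})$.

Let $P_{i,t}$ be the orthogonal projection onto $E_{i,t}$. For all clients $l,i$ we have

$$E_{l,t}\subseteq E_{i,t+1}\quad(t<KM),\qquad E_{i,t}\subseteq\{v:z_K=0\}.\tag{7}$$

**Lemma 4.4.** *If $\|(I-P_{i,t})v\|<\omega/2$, then $h_i(v)=h_i(P_{i,t}v)$ and $\partial h_i(v)=\partial h_i(P_{i,t}v)\subseteq E_{i,t}$.*

*Proof.* Write $P=P_{i,t}$ and $t=(k-1)M+j$. We check that, on the open set in the statement, $h_i$ is a function of $Pv$. This is clear for the terms from blocks before $k$.

In block $k$, the gradients of $s_{k,0}$ and of the links $\ell^i_{k,m}$ with $m\le j$ lie in $E_{i,t}$. The gradients of the links with $m>j$ are orthogonal to $E_{i,t}$. For $m=j+1$ this uses

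$$e(s_{k,j})+e(w^i_{k,j})\ \perp\ e(s_{k,j})-e(w^i_{k,j}).$$

These later links have absolute value below $\omega$, so each contributes the constant $\omega$. Similarly, for $l\ne i$, the coordinate $w^l_{k,m}$ is determined by $Pv$ if $m<j$, and it contributes the constant $\omega$ to $W^l_k$ if $m\ge j$. Thus $H^i_k$ depends only on $Pv$. This proves the claim about values when $K=1$.

Let $K\ge2$. For every $k'\ge k$ we have $|z_{k'}|<\omega\le\delta$, so $\psi(z_{k'}/M)=2\delta$ is constant. For $k'>k$, the whole block $k'$ is orthogonal to $E_{i,t}$, and hence

$$H^i_{k'}\le\frac{(3M+2)\omega}{\sqrt M}\le\delta .$$

Both pieces of such a block are at most $\delta-4(k+1)\delta$. This is less than $-2\delta-4k\delta$, the value of floor $k$. Later blocks therefore never attain the maximum in (6).

So $h_i=h_i\circ P$ on the open set. The claim about subgradients follows because the subdifferential depends only on local values. ∎

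*Proof of Theorem 4.1.* Choose

$$K=\max\Big\{1,\Big\lfloor\min\Big\{\frac n2,\ \Big(\frac\Lambda{120}\Big)^2,\ \sqrt{\frac{\rho R^2}{1680\,\epsilon}}\Big\}\Big\rfloor\Big\},\qquad M=\Big\lfloor\frac\Lambda{120\sqrt K}\Big\rfloor .$$

Then $2K\le n$, $M\ge1$ and $M\ge\Lambda/(240\sqrt K)$. Also $K$ is at least a universal constant times $\min\{n,\Lambda^2,\sqrt\kappa\}$. Since $KM\ge\Lambda\sqrt K/240$, it suffices to treat $N\le KM$.

Let $U\in\mathbb R^{d\times D}$ be a uniformly random matrix with orthonormal columns, and define

$$f_i(x)=\frac{GR}7\,h_i(U^\top x/R).$$

By Lemma 4.2, each $f_i$ is $G$-Lipschitz and $f$ is convex. If $K=1$, each $f_i$ is convex. If $K\ge2$, its modulus of weak convexity is at most

$$\frac G{7R}\cdot\frac{48K^{3/2}}M\le\frac{1680\,\epsilon K^2}{R^2}\le\rho .$$

Assumption A therefore holds for every $U$.

Consider a simulated run with the same seed and the same $U$. When client $i$ queries $x$ in round $t$, answer with the true value and subgradient at $UP_{i,t}U^\top x$. By Lemma 4.4, this subgradient lies in $UE_{i,t}$. The answer is thus a function of $x$ and $UP_{i,t}$. By (7) and induction, all simulated queries of client $i$ in round $t$ are functions of the seed and $UP_{i,t}$.

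Let $m=\dim E_{i,t}$. Conditionally on the seed and $UP_{i,t}$, the restriction of $U$ to $E_{i,t}^\perp$ is a uniformly random isometry into $(UE_{i,t})^\perp$. Each such query therefore satisfies

$$\mathbb E\big\|(I-P_{i,t})U^\top x/R\big\|^2\le\frac{D-m}{d-m}\le\frac Dd .$$

By (7), the simulated output depends on $U$ only through its restriction to $\{z_K=0\}$. The same argument shows that the coordinate $z_K$ of $U^\top\hat x/R$ has second moment at most $D/d$.

Take $d\ge8(nKMT+1)D/\omega^2$. This threshold is bounded by a polynomial in $n,T,\Lambda$. By Markov's inequality and a union bound, with probability at least $1/2$ the following both hold:

- every simulated query of client $i$ in round $t$ has $\|(I-P_{i,t})U^\top x/R\|<\omega/2$;
- the simulated output has $|z_K|<\omega/2$.

On this event, Lemma 4.4 shows that each simulated answer equals the true answer. The two runs then coincide, by induction over the queries. Lemma 4.3 gives $f(\hat x)-f^\star\ge GR\Delta/7$ on this event. The error is nonnegative elsewhere, so

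$$\mathbb E[f(\hat x)-f^\star]\ge\frac{GR}{112M\sqrt K}\ge\frac{120}{112}\,\epsilon>\epsilon .$$

The expectation includes the draw of $U$, so some fixed $U$ satisfies the same inequality. ∎

Combining Theorems 3.4 and 4.1 answers the question of Section 1.

**Corollary 4.5.** *Let $\Lambda\ge120$, $n\ge2$ and $n\ge\min\{\sqrt\kappa,\Lambda^2\}$. Under Assumption A, the smallest number of rounds in which a randomized algorithm can guarantee expected error $\epsilon$ in every dimension, with a dimension-independent number of local steps, is*

$$\Theta\left(\min\left\{\frac{GR}\epsilon\Big(1+\frac{\rho R^2}\epsilon\Big)^{1/4},\ \frac{G^2R^2}{\epsilon^2}\right\}\right).$$

## 5 Conclusions and Future Directions

Convexity of the individual clients is necessary for the $\mathcal O(\epsilon^{-1})$ guarantee of FedMLS and related methods, but local steps remain useful without it. With a convex joint loss and weakly convex clients, the optimal number of rounds is $\Theta(\epsilon^{-5/4})$. FedRLP attains it with nearly optimal local work.

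Our bounds do not match for a fixed number of clients, where they leave a gap between $\Lambda$ and $\Lambda\min\{\kappa^{1/4},\Lambda\}$. The lower bound also uses a dimension that grows with the number of local steps, and faster dimension-dependent methods exist. We do not know whether an efficient deterministic algorithm attains the exponent $5/4$, or whether the factor $\log^2(2\kappa)$ in the local work can be removed. Finally, the results are theoretical, and we have not tuned the constants or tested FedRLP numerically.
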